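# A Short Proof of the Monotone Representation Theorems for Discrete Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper gives a short proof of the main result of (Smith 1980): a discrete decision problem has a strong (weak) representation by a sequential decision process iff it has one by a strictly monotonic (monotonic) process with the same automaton and initial cost. The setting is Smith's, in which a least cost is attained at every state and the optimal sequences of a representing process need only be among those of the problem. Both cases follow from one construction, which charges 0 for a transition used by the dynamic programming tables and 1 for any other. The proof needs no lemmas, and it shows that an additive cost always suffices. We also give brief proofs of Smith's characterizations by principles of optimality. Two of these need an added condition on cycles, as we show by example.

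## 1. Introduction

Dynamic programming has long been associated with monotonicity of the cost function. The connection goes back to (Mitten 1964) and was expressed in terms of finite automata in (Karp and Held 1967). Strictly monotonic and additive processes were studied in (Ibaraki 1972, 1973); see also (Maruyama 2004). The different roles of strict and nonstrict monotonicity are discussed in (Morin 1982) and, for finite horizon control, in (Jones and Peet 2020).

In (Smith 1980) a representation is called strong if the functional equations yield all the optimal sequences reaching each state, and weak if they yield at least one. The main result, Theorems 4 and 7 of that report, is that strictly monotonic processes suffice for the first kind and monotonic processes for the second. The only earlier proof we know is Smith's. It passes through two principles of optimality, two auxiliary kinds of monotonicity and five lemmas. It also uses two separate changes of cost, each specified on whole sequences, and the second does not always come from a cost function (Example 3 below).

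Section 3 replaces this argument by one explicit formula and a direct check. The cost of a sequence becomes, up to a constant, the number of its transitions that the tables do not use. Sections 4 and 5, on which the main proof does not depend, treat Smith's Theorems 2, 3, 5 and 6. The "if" parts of his Theorems 3 and 6 are false without conditions on cycles, and we prove corrected forms.

The ingredients are classical. Describing optimal paths by the arcs on which the functional equation is an equality is standard for shortest paths, as is the reweighting in Remark 1 (Edmonds and Karp 1972, Johnson 1977). The closest idea is Ibaraki's. As we recall it, he shows that strictly monotonic and additive processes have the same possible sets of optimal policies, namely the regular sets; we have not rechecked his papers. Our contribution is the observation that a 0–1 charge proves both of Smith's theorems at once, on the given automaton and for all data inputs. No cited result is used in the proofs.

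## 2. Definitions

We follow (Smith 1980). Let R be the positive reals, A a finite nonempty alphabet of decisions, and e the empty sequence.

A *discrete decision problem* (ddp) is a system D = (A,S,P,f), with feasible policies S ⊆ A\*, data inputs P, and cost f: S×P → R. The set of policies minimizing f(·,p) is O(D,p).

A *sequential decision process* (sdp) is a system Π = (A,Q,q₀,Q_f,t,h,k,P), where

- Q is a set of states, with start state q₀ and final states Q_f;
- t: Q×A → Q is the transition function;
- h: R×Q×A×P → R is the cost function;
- k: P → R is the initial cost.

The first five components form the *automaton* of Π. The argument p is usually omitted, and conditions involving it are required for every p ∈ P. The state t(x) reached by a sequence x and its cost g(x) are given by

t(e) = q₀, t(xa) = t(t(x),a), g(e) = k, g(xa) = h(g(x),t(x),a).

Let G(q) be the least cost of a sequence reaching q. As in Smith's model, G(q) is assumed to exist for every q, with G(q₀) = k. A sequence x is *optimal* if g(x) = G(t(x)).

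Let F(Π) be the set of sequences reaching a final state, and O(Π,p) the set of optimal sequences among them. Π *represents* D if F(Π) = S and O(Π,p) ⊆ O(D,p). We call the representation *exact* if this inclusion is an equality.

Π is *monotonic* if t(x) = t(y) and g(x) ≤ g(y) imply g(xa) ≤ g(ya) for all a. It is *strictly monotonic* if the same holds with < in both places. Strict monotonicity implies monotonicity, since sequences with the same state and cost keep the same cost when a is appended.

Besides G(q₀) = k, the *functional equations* are

G(q) = min { h(G(r),r,a) | t(r,a) = q } for q ≠ q₀. (1)

The tables T, and the sets θ of sequences obtained from them, are

T(q) = { (r,a) | t(r,a) = q and h(G(r),r,a) = G(q) },

θ(q₀) = {e}, θ(q) = { xa | (r,a) ∈ T(q), x ∈ θ(r) } for q ≠ q₀.

Π *weakly represents* D if it represents D, (1) holds, and each θ(q) is a nonempty set of optimal sequences reaching q. It *strongly represents* D if, in addition, each θ(q) contains every optimal sequence reaching q. Thus every strong representation is a weak one.

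Call a transition *tight* if it belongs to T(q) for some q ≠ q₀. Call a sequence *tight* if all the transitions it makes from q₀ are tight. In these terms the recursion for θ says that θ(q) is the set of tight sequences reaching q.

## 3. Representations by an additive cost

Given Π, let δ(r,a,p) be 0 if (r,a) is tight for the input p, and 1 otherwise. Let Π′ be Π with h replaced by

**h′(c,r,a,p) = c + δ(r,a,p).** (2)

Primes will mark quantities belonging to Π′. The word "tight" continues to refer to Π.

**Theorem 1.** If Π weakly represents D, then Π′ is strictly monotonic and strongly represents D. If Π strongly represents D, then also O(Π′,p) = O(Π,p).

*proof:* The function h′ takes values in R and is strictly increasing in c, so Π′ is strictly monotonic. By (2),

g′(x) = k + n(x),

where n(x) counts the transitions of x that are not tight. Every state is reached by a tight sequence, because each θ(q) is nonempty. Hence G′(q) = k for all q, and the sequences reaching q that are optimal for Π′ are exactly those in θ(q).

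Next, h′(G′(r),r,a) = k + δ(r,a). This is at least k, with equality iff (r,a) is tight. Each q ≠ q₀ is entered by a tight transition, namely the last transition of any member of θ(q). So (1) holds for Π′, and T′(q) = T(q) for q ≠ q₀. Therefore θ′(q) = θ(q), which we have just seen is the set of all optimal sequences of Π′ reaching q.

Finally, F(Π′) = F(Π) = S and

O(Π′,p) = ⋃_{q∈Q_f} θ(q) ⊆ O(Π,p) ⊆ O(D,p).

The first inclusion is an equality when Π strongly represents D. QED

**Corollary 1** (the main theorem). Fix a ddp D, an automaton and an initial cost. Among sdp's with this automaton and initial cost, the following are equivalent:

1. some sdp weakly represents D;
2. some monotonic sdp weakly represents D;
3. some sdp strongly represents D;
4. some strictly monotonic sdp strongly represents D.

Conditions 3 and 4 remain equivalent if both representations are required to be exact.

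*proof:* By definition 4 implies 2 and 3, and each of these implies 1. Theorem 1 shows that 1 implies 4, and its last sentence gives the exact case. QED

Smith's Theorem 4 is the equivalence of 3 and 4, and his Theorem 7 is the equivalence of 1 and 2. The implication from 1 to 3 depends on his definition of representation by an inclusion, since Π′ discards the optimal sequences that the tables of Π miss. Example 3 shows that this loss can be unavoidable.

**Remark 1.** Smith's constructions also keep the values G(q), although his theorems do not require it. To keep them here, replace (2) by

h′(c,r,a) = 2^{δ(r,a)} · c · G(t(r,a)) / G(r).

The product along a sequence telescopes to g′(x) = 2^{n(x)} G(t(x)). Hence G′ = G and h′(G′(r),r,a) = 2^{δ(r,a)} G(t(r,a)). The proof of Theorem 1 then applies with G(q) in place of the constant k.

## 4. Strong representations and the principle of optimality

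We now ask when a given process, with its cost unchanged, is a strong or weak representation. One lemma serves for both questions. A sequence xa is *1-optimal* if both xa and x are optimal.

**Lemma 1.**

(a) If x is optimal and t(xa) ≠ q₀, then xa is optimal iff (t(x),a) is tight. Consequently every tight sequence is optimal.

(b) The equations (1) hold iff every q ≠ q₀ is reached by a 1-optimal sequence.

(c) Π weakly represents D iff it represents D and every state is reached by a tight sequence.

*proof:* For optimal x we have g(xa) = h(G(t(x)),t(x),a). This gives the first assertion of (a), and the second follows by induction on length.

Every state is reached by an optimal sequence, so the numbers minimized in (1) are exactly the costs g(xa) with x optimal and t(xa) = q. Each is at least G(q), with equality iff xa is 1-optimal. This proves (b).

By (a), every nonempty tight sequence is 1-optimal. So (c) follows from (a), (b) and the definition. QED

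The *principle of optimality* is the condition

if xa is optimal, then x is optimal. (3)

Π is *s′-monotonic* if, whenever xa is optimal and t(y) = t(x), we have g(x) < g(y) iff g(xa) < g(ya).

**Theorem 2** (Smith's Theorem 2). Condition (3) holds iff Π is s′-monotonic.

*proof:* (only if): Let xa be optimal and t(y) = t(x). By (3), g(x) ≤ g(y). If equality holds, then g(xa) = g(ya). Otherwise y is not optimal, so by (3) neither is ya, and g(xa) < g(ya).

(if): Let xa be optimal, and choose an optimal y with t(y) = t(x). Since g(x) < g(y) fails, so does g(xa) < g(ya), and thus ya is optimal. Now exchange the roles of x and y. Since g(ya) < g(xa) fails, so does g(y) < g(x), and thus x is optimal. QED

Every strictly monotonic process satisfies (3), because a cheaper replacement for x gives a cheaper replacement for xa.

**Theorem 3** (Smith's Theorem 3, corrected). Π strongly represents D iff it represents D, (3) holds, and e is the only optimal sequence reaching q₀.

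*proof:* (if): We show by induction on length that every optimal sequence is tight. This is clear for e. If xa is optimal, then x is optimal by (3), and hence tight. Also t(xa) ≠ q₀, so xa is tight by Lemma 1(a). Thus θ(q) contains every optimal sequence reaching q, and Lemma 1(c) supplies the remaining requirements.

(only if): The optimal sequences are exactly the tight ones. Prefixes of tight sequences are tight, and e is the only tight sequence reaching q₀. QED

The condition on q₀ is automatic if no transition enters q₀. Example 1 shows that it cannot be dropped in general.

## 5. Weak representations and the generalized principle

Smith's *generalized principle of optimality* is the condition

every q ≠ q₀ is reached by a 1-optimal sequence. (4)

By Lemma 1(b), it is equivalent to the functional equations. Π is *b-monotonic* if every q ≠ q₀ is reached by an optimal sequence xa such that t(y) = t(x) and g(xa) < g(ya) imply g(x) < g(y). By contraposition, every monotonic process is b-monotonic.

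**Theorem 4** (Smith's Theorem 5). Condition (4) holds iff Π is b-monotonic.

*proof:* (if): Take the sequence xa provided for q, and an optimal y with t(y) = t(x). Since g(x) < g(y) fails, g(ya) ≤ g(xa). So ya is a 1-optimal sequence reaching q.

(only if): Take a 1-optimal xa reaching q. If t(y) = t(x) and g(xa) < g(ya), then g(x) ≠ g(y). Since x is optimal, g(x) < g(y). QED

**Theorem 5** (Smith's Theorem 6, corrected). If Π weakly represents D, then it represents D and (4) holds. The converse is true provided that, for each input, there is no infinite backward chain ⋯ → r₂ → r₁ → r₀ of tight transitions.

*proof:* The first assertion follows from Lemma 1(b). For the converse, (4) gives (1), so every q ≠ q₀ is entered by a tight transition. Follow such transitions backward from any state. The chain must stop, and it can stop only at q₀. Hence every state is reached by a tight sequence, and Lemma 1(c) applies. QED

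For finite Q, the proviso says that the tight transitions form no cycle. This holds, for instance, if h(c,r,a) > c always, since G then increases along every tight transition. Example 2 shows that the proviso cannot simply be dropped. Lemma 1(c) is the criterion that holds without it.

## 6. Conclusion

Within Smith's model, a weak representation contains a tight path to every state. Charging for each transition that is not tight makes these paths the only optimal ones, and makes the cost additive. This proves both monotone representation theorems with no added hypothesis. Conditions on cycles arise only when one asks whether a principle of optimality is enough for a given process, with its own cost function, to be a strong or weak representation.

## Appendix

Each example has one data input and one final state. We take S = F(Π) and f = g, so that Π represents D exactly.

**Example 1.** Let A = {a}, Q = Q_f = {q₀}, k = 1 and h(c,q₀,a) = c. Every sequence is optimal, so (3) holds. But θ(q₀) = {e}, so the representation is not strong.

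**Example 2.** Let A = {a}, Q = {q₀,q₁} and Q_f = {q₁}, with both transitions leading to q₁. Let k = 3 and h(c,r,a) = max(c−1,1). Then g(a) = 2 and g(aⁿ) = 1 for n ≥ 2. The process is monotonic, and aaa is 1-optimal, so (4) holds. The transition out of q₀ is not tight, however, so θ(q₁) is empty and the representation is not weak.

**Example 3.** Let A = {a₁,a₂,a₃}, Q = {q₀,q₁,q₂,q₃} and Q_f = {q₂}. Every decision takes qᵢ to q_{min(i+1,3)}. Put k = 1 and

- h(c,q₀,aᵢ) = i;
- h(c,q₁,aⱼ) = 1 if c = 1 or c = j, and 2 otherwise;
- h(c,q₂,aⱼ) = h(c,q₃,aⱼ) = 1.

Then G = 1 at every state, and every sequence beginning with a₁ is tight. So Π weakly represents D by Lemma 1(c).

No monotonic sdp on this automaton represents D exactly. The set O(D) contains a₂a₂ and a₃a₃, but neither a₂a₃ nor a₃a₂. If a₂ costs no more than a₃ in a monotonic process, then the optimality of a₃a₃ forces that of a₂a₃. The other case is symmetric.

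The same example exposes a gap in equation (7) of (Smith 1980). That equation assigns to x the cost g(x) if x is 1-optimal, and G(t(x)) + 1 otherwise. Here it gives cost 2 to both a₂a₂ and a₃a₂, which reach the same state. Yet it gives cost 1 to a₂a₂a₁ and cost 2 to a₃a₂a₁. No cost function h′ produces these values.
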